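\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spn}{span}

\title{Task adaptation without spurious local minima\\ by three learned contextual inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned-context neural network adapts to a new task by optimizing a few additional inputs while its shared weights stay frozen.
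One such task parameter is known to be enough to represent any finite set of tasks.
We ask how many are needed if the tasks must also be found by local search, so that every local minimum of every task loss is an accurate fit.
The answer is three.
For any compact family of continuous tasks, even an infinite-dimensional one, and any continuous input density on a box, there is a ReLU network with three task parameters whose expected losses have no spurious local minima.
With two task parameters, every continuous model fails on a certain finite family, because of an obstruction from planar graphs.
We also solve the problem for smooth networks, where we require all poor critical points to be strict saddles.
Here $d\geq3$ task parameters serve every family with $k$ latent properties if and only if $k\leq d(d+3)/2-2$, however large the linear span of the family is.
In particular, three task parameters let randomly initialized gradient descent fit every task in any family with seven latent properties.
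\end{abstract}

\section{Introduction}\label{sec:introduction}

A collection is of limited use if its items cannot be found again.
This also applies to a model that stores many tasks.
A parameter value that reproduces a task may exist, and still be out of reach for an optimizer that only sees its immediate surroundings.

The learned-context neural networks of \citet{Sandnes2023} put this distinction in a simple form.
All weights are shared, and each task is described by a short vector of trainable inputs.
Sandnes et al.\ prove that one such input is enough to approximate any finite set of tasks.
They also observe that their construction treats the input as a task label, which is at odds with their aim of a well-behaved task parameter space.
They examine this aim empirically, by freezing the network and fitting the parameters of hold-out tasks with a global optimizer.

We study the question that lies between their theorem and their experiment.
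\textit{How many task parameters does a frozen network need for local search to fit every hold-out task?}

One might expect the answer to grow with the task family, since the network must offer a descent direction towards every task from every parameter value.
We show that a fixed number is enough, and that this number is larger than the one needed for approximation.

\subsection{Contributions}

We prove that three task parameters are sufficient for ReLU networks on every compact task family (Theorem \ref{thm:three}), and that two are insufficient for any continuous model (Theorem \ref{thm:two}).
For infinite families the positive result uses an input density, and we show that it fails on a finite set of inputs (Proposition \ref{prop:finite}).
For smooth networks we find the exact number of task parameters that makes all poor critical points strict saddles, in terms of the intrinsic dimension of the family (Theorem \ref{thm:smooth} and Corollary \ref{cor:exact}).

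\subsection{Outline}

Section \ref{sec:background} introduces the hold-out loss and reviews earlier work.
Section \ref{sec:benign} defines the property we study and gives a tool for constructing networks.
Section \ref{sec:three} treats ReLU networks and the planar obstruction, and Section \ref{sec:smooth} treats smooth networks.
Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss the results and conclude.
Two technical lemmas are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Learned contexts and hold-out tasks}

Let $K\subset\R^{d_x}$ be compact.
A task is a function $f\in C(K)$.
A learned-context neural network is a feedforward network $h(x,\beta)$ whose input consists of the features $x\in K$ and the task parameters $\beta\in\R^d$ \citep{Zintgraf2019,Sandnes2023}.
With the weights frozen, \citet{Sandnes2023} fit a hold-out task $j$ by minimizing
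\begin{align}
\frac{1}{s^2}\sum_{i=1}^{n_j}\big(y_{ij}-h(x_{ij},\beta)\big)^2+\beta^\top\Sigma^{-1}\beta, \label{eq:original}
\end{align}
where $\Sigma$ is the covariance of a Gaussian prior.

Multiply Equation \ref{eq:original} by $s^2/n_j$.
A linear change of $\beta$, which can be absorbed in the first layer, then turns the prior term into $|\beta|^2$.
We therefore study
\begin{align}
\ell_f(\beta)=\|h(\cdot,\beta)-f\|^2+|\beta|^2, \label{eq:loss}
\end{align}
where $\|\cdot\|$ is the norm of $\cH=L^2(\mu)$ for a probability measure $\mu$ on $K$.
If $\mu$ is an empirical measure, this is the hold-out loss with noise-free labels.
If $\mu$ is the input distribution, it is the expected hold-out loss, up to a constant due to label noise.

\subsection{Related work on loss landscapes}

The closest work in learning theory is that of \citet{Yarotsky2024}.
He constructs smooth two-parameter models for which gradient flow from a fixed starting point learns all targets in a finite-dimensional space outside a set of small probability, and shows that some targets must be left out.
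We work at a fixed accuracy, but control all targets and all local minima.
Under this requirement two parameters are no longer enough.
\citet{Hand2018} obtain favorable landscapes for the inputs of random ReLU generators, for targets in the range of the generator.
In our problem the targets are prescribed, and may form a set of higher dimension than the parameter space.

The number three has a precedent in topology.
Three-dimensional manifolds admit continuous open maps onto cubes of any dimension \citep{Wilson1973,Walsh1975}, and open parametrizations create no new local minima \citep{Levin2022}.
These maps do not answer our question.
A map that raises dimension is not Lipschitz, and the absence of local minima is not preserved by uniform approximation with a network.

Our proofs borrow several ideas.
Lifting points to a paraboloid to make squared distances affine is standard \citep{Edelsbrunner1986}.
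The last step of Theorem \ref{thm:two} is the degree count that rules out planar covers and emulators of the complete graph on seven vertices; see \citet{Hlineny2010} for this subject.
The maximum principle was used to exclude local minima by \citet{Panigrahy2017}.
Thin conductors that imitate non-local interactions in three or more dimensions appear in \citet{Camar2002}.
Propositions \ref{prop:finite} and \ref{prop:jets} move the target in a direction that the derivatives of the model do not detect, as in \citet{Christof2021}.
The resulting dimension count resembles the one for the Burer--Monteiro method \citep{Boumal2016}.

\section{Benign task adaptation}\label{sec:benign}

\begin{definition}
A task family is a non-empty compact set $\cT\subset C(K)$.
A continuous model $h$ is $\eps$-benign for $\cT$ if, for every $f\in\cT$, every local minimum $\beta$ of $\ell_f$ satisfies $\ell_f(\beta)\leq\eps^2$.
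\end{definition}

The prior ensures that a global minimum exists.
An $\eps$-benign model therefore approximates every task to within $\eps$ in $\cH$.

\begin{definition}
A $C^2$ model is strictly $\eps$-benign for $\cT$ if the same bound holds at every second-order critical point, that is, whenever $\nabla\ell_f(\beta)=0$ and $\nabla^2\ell_f(\beta)\succeq0$.
\end{definition}

\begin{definition}
The measure $\mu$ is regular if $K$ is a box and $\mu$ has a continuous density on $K$.
The family $\cT$ leaves a spare direction if $\dim\cH=\infty$ or $\spn\cT\neq\cH$.
A finite-dimensional subspace $E\subset\cH$ is admissible if $\dim\cH=\infty$ or $\cT\subset E\neq\cH$.
\end{definition}

There is always a spare direction when $\mu$ has infinite support.
For an empirical measure, it is enough that the number of distinct inputs exceeds the dimension of $\spn\cT$.

\subsection{A spare direction yields a task-independent penalty}

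If a network adds a multiple of a function that is orthogonal to the tasks and to the rest of its output, all task losses rise by the same amount.
This lets the network shape its own loss landscape.
The following lemma is proved in Appendix \ref{app:realization}.

\begin{lemma}\label{lem:realization}
Let $E$ be admissible, and let $\cC\subset\R^k$ be compact and convex with non-empty interior.
Let $P$ and $q$ be smooth near $\cC$, with values in $E$ and $(0,\infty)$.
For a network $g(x,z)$, write
\begin{align*}
R_f(z)=\|g(\cdot,z)-f\|^2-\|P(z)-f\|^2-q(z).
\end{align*}
For every $\delta>0$, each of the following can be achieved on $\cC$, for all $f\in\cT$ at once.
\begin{enumerate}
\item[(i)] We have $g(x,z)=g_0(\tanh x,z)$ for a tanh network $g_0$ with one hidden layer, and $R_f$ and its first and second derivatives are bounded by $\delta$.
\item[(ii)] The network $g$ is a ReLU network, $|R_f|\leq\delta$, and $R_f$ is $\delta$-Lipschitz.
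If $\mu$ is regular, then $R_f$ also has a $\delta$-Lipschitz gradient.
\end{enumerate}
\end{lemma}

We also use that every continuous piecewise affine function on a Euclidean space, with finitely many pieces, is computed by a ReLU network \citep{Arora2018}.
The function $\clip$ truncates each coordinate to $[-1,1]$.

\section{Three task parameters are necessary and sufficient}\label{sec:three}

\subsection{Sufficiency of three task parameters}

Three dimensions leave room to join every pair of reference tasks by a separate segment.
We make the loss concave along the segments and steep away from them.

\begin{theorem}\label{thm:three}
Let $\cT$ be a task family, and assume that either
\begin{enumerate}
\item[(a)] $\mu$ is regular, or
\item[(b)] $\cT$ is finite and leaves a spare direction.
\end{enumerate}
For every $\eps>0$ there is a ReLU learned-context neural network with three task parameters that is $\eps$-benign for $\cT$.
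\end{theorem}

\begin{proof}
It is enough to construct a $5\eps$-benign network.
Choose distinct points $y_1,\dots,y_m$ in an admissible space $E$ so that every task is within $\eps$ of one of them.
In case (a), set $\kappa=1/2$.
In case (b), set $\kappa=0$ and choose the points generically, so that for each $f\in\cT$ the distances $\|y_i-f\|$ are distinct.
For $z=(y,c)\in E\times\R$, define
\begin{align*}
q(z)=c-(1+\kappa)\|y\|^2,\qquad F_f(z)=\|y-f\|^2+q(z).
\end{align*}

Let $Q=[-1,1]^3$ and $b_i=(s_i,s_i^2,s_i^3)$, with distinct $s_i\in(0,1)$.
These points are in general position, so the segments between them meet only at common endpoints.
Let $\Gamma$ be the union of the points and the segments.
Define $\pi_0$ on $\Gamma$ by
\begin{align*}
\pi_0(b_i)=\big(y_i,\ (1+\kappa)\|y_i\|^2+\eps^2\big)
\end{align*}
and affine interpolation along each segment.
Extend it to a continuous piecewise affine map on $\R^3$.
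For instance, each coordinate $u$ can be extended by $\min_{a\in\Gamma}(u(a)+\Lambda|b-a|_\infty)$ with $\Lambda$ large.
Set
\begin{align*}
\pi(b)=\pi_0(b)+\Big(0,\ M\min_{a\in\Gamma}|b-a|_\infty\Big),
\end{align*}
where $M-1$ bounds the Lipschitz constants on $Q$, in the norm $|\cdot|_\infty$, of $q\circ\pi_0$ and of all $F_f\circ\pi_0$.
This map is also piecewise affine.
Concavity of $q$ gives $q\circ\pi\geq\eps^2$ on $\Gamma$, and the choice of $M$ extends this bound to $Q$.
Hence $\pi(Q)$ has a compact convex neighborhood $\cC$ on which $q>0$.

Fix $f\in\cT$, and write $\varphi=F_f\circ\pi$ and $r_i=\|y_i-f\|$.
There are three kinds of points in $Q$.
\begin{enumerate}
\item From a point outside $\Gamma$, move straight towards a nearest point of $\Gamma$.
The function $\varphi$ decreases at rate at least one in the norm $|\cdot|_\infty$.
\item Along a segment,
\begin{align}
\varphi\big((1-t)b_i+tb_j\big)=\eps^2+(1-t)r_i^2+tr_j^2+\kappa t(1-t)\|y_i-y_j\|^2. \label{eq:segment}
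\end{align}
In case (a) the second derivative is $-\|y_i-y_j\|^2<0$.
In case (b) the slope is one of finitely many non-zero constants.
\item At a vertex $b_i$ with $r_i\geq4\eps$, choose $j$ with $r_j\leq\eps$.
The slope of Equation \ref{eq:segment} at $t=0$ is at most
$\eps^2-r_i^2+(r_i+\eps)^2/2\leq-5\eps^2/2$.
\end{enumerate}
All three margins are uniform in $f$.

Take $g$ from Lemma \ref{lem:realization}(ii), with $P(y,c)=y$, and define the ReLU network
\begin{align*}
h(x,\beta)=g\big(x,\pi(\clip(\zeta\beta))\big),\qquad \zeta>0.
\end{align*}
If $\zeta\beta\notin Q$, moving a clipped coordinate towards zero leaves $h$ unchanged and lowers the prior term.
So every local minimum has $b=\zeta\beta\in Q$, where
\begin{align*}
\ell_f(\beta)=\varphi(b)+R_f(\pi(b))+|b|^2/\zeta^2.
\end{align*}
As $\delta\to0$ and $\zeta\to\infty$, the last two terms and their Lipschitz constants in $b$ tend to zero, uniformly in $f$.
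In case (a), the Lipschitz constants of their derivatives along the segments also tend to zero, because $\pi$ is affine there.
For small $\delta$ and large $\zeta$, the loss therefore keeps the descent directions in items 1 and 3, and remains strictly concave or strictly monotone along each segment.

Every local minimum is then a vertex $b_i$ with $r_i<4\eps$.
There $\varphi<17\eps^2$, and so $\ell_f\leq25\eps^2$.
\end{proof}

Case (a) places no restriction on the dimension of the family.
It applies, for example, to all $1$-Lipschitz functions from $[0,1]^{d_x}$ to $[-1,1]$.
A last-layer network, $h(x,\beta)=\beta^\top g(x)$, needs an unbounded number of task parameters merely to approximate this family as $\eps\to0$.

The theorem gives a guarantee for local search.
Propose points uniformly from a ball of any fixed radius around the current point, and accept improvements.
The compact set $\{2\eps^2\leq\ell_f\leq\ell_f(\beta_0)\}$ contains no local minimum.
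On this set, each proposal therefore gains a fixed amount with probability bounded away from zero.
From every starting point $\beta_0$, the loss falls below $2\eps^2$ almost surely.

\subsection{Necessity of three task parameters}

The next result applies to all continuous models, regardless of their architecture or size.

\begin{theorem}\label{thm:two}
Let $d\in\{1,2\}$.
There are a number $\eps>0$ and a finite subset $X$ of the unit ball of $\R^{d+1}$ with the following property.
If $e_1,\dots,e_{d+1}\in C(K)$ are orthonormal in $\cH$, then no continuous model with $d$ task parameters is $\eps$-benign for the tasks $\sum_i a_ie_i$, $a\in X$.
\end{theorem}

\begin{proof}
Let $d=2$, and identify tasks with their coefficient vectors.
Choose $v_1,\dots,v_7$ in the unit ball, no four in a plane, and let $S_{ij}$ be the segment from $v_i$ to $v_j$.
Choose $r>0$ so that $v_k$ is more than $3r$ from $S_{ij}$ whenever $k\notin\{i,j\}$.
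Then choose $\eps<r/6$ so that distinct segments are more than $6\eps$ apart once the points within $r/2$ of their ends are removed.
Let $X$ contain finitely many points of each segment, including the ends, with spacing at most $\eps$.

Suppose that $h$ is $\eps$-benign, and write $u_f=\ell_f^{1/2}$.
This is the distance from $(h(\cdot,\beta),\beta)$ to $(f,0)$ in $\cH\times\R^2$, so
\begin{align}
|u_f-u_{f'}|\leq\|f-f'\|\leq u_f+u_{f'}. \label{eq:triangle}
\end{align}
Every component of a set $\{u_f<t\}$ is open and bounded, and has $u_f=t$ on its boundary.
It therefore contains a local minimum, and hence a point with $u_f\leq\eps$.

Define
\begin{align*}
U_i=\{u_{v_i}<r\},\quad
W_{ij}=\bigcup_{f\in X\cap S_{ij}}\{u_f<3\eps\},\quad
Y_{ij}=W_{ij}\setminus(U_i\cup U_j).
\end{align*}
By Equation \ref{eq:triangle}, the sets $U_i$ are disjoint, and $W_{ij}$ misses $U_k$ for $k\notin\{i,j\}$.
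If $u_f<3\eps$ at a point of $Y_{ij}$, then $f$ is more than $r/2$ from both $v_i$ and $v_j$.
The choice of $\eps$ then shows that the sets $Y_{ij}$, indexed by unordered pairs, are disjoint as well.

Each $U_i$ is non-empty and has finitely many components, since every component meets the compact set $\{u_{v_i}\leq\eps\}\subset U_i$.
Choose a base point with $u_{v_i}\leq\eps$ in each component.
Start from one of these points, and go through the tasks on $S_{ij}$ in order.
If $u_f\leq\eps$ at the current point, then $u_{f'}\leq2\eps$ for the next task $f'$.
We can thus follow a polygonal path in $\{u_{f'}<3\eps\}$ to a point with $u_{f'}\leq\eps$.
This gives a polygonal path in $W_{ij}$ from the base point to $U_j$.

Draw such a path for every $i$, every base point in $U_i$, and every $j\neq i$.
The union is a finite plane graph, with vertices at ends, corners and intersections.
Join each of its vertices in a set $U_i$ to the base point of its component by a polygonal path in $U_i$, and call the resulting plane graph $G$.
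Any new vertex lies on one of the added paths.
So every vertex of $G$ in $U_i$ is linked to a base point through vertices in $U_i$.

Give the vertices in $U_i$ the color $i$.
A vertex in $Y_{ij}$ lies on a path drawn for $S_{ij}$.
Each component of the subgraph induced by the vertices in $Y_{ij}$ is therefore adjacent to a vertex in $U_i\cup U_j$.
Give the whole component the color of one such vertex.
Now contract every connected monochromatic component of $G$, and remove loops and repeated edges.
The result is a non-empty, finite, simple planar graph.

A component of color $i$ contains a vertex in $U_i$, and hence a base point.
For $j\neq i$, the path from this base point to $U_j$ carries only the colors $i$ and $j$, and ends in color $j$.
Its first vertex outside the component has color $j$.
Every vertex of the contracted graph thus has at least six neighbors, which contradicts Euler's formula.

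For $d=1$, use three non-collinear points in place of the seven.
The graph $G$ now lies in a line.
Its contraction is a finite forest in which every vertex has at least two neighbors, which is impossible.
\end{proof}

The tasks in Theorem \ref{thm:two} can be very simple.
For uniform inputs on an interval, finitely many straight lines rule out one task parameter, and finitely many parabolas rule out two.

\subsection{Effect of a finite set of inputs}

Case (a) of Theorem \ref{thm:three} needs a loss that is concave along segments.
A ReLU network obtains this by averaging its kinks over the inputs.
On finitely many inputs its loss is piecewise convex, and the conclusion changes.

\begin{proposition}\label{prop:finite}
Let $\mu$ have finite support, and let $\cT$, viewed in $\cH$, be the unit ball of a subspace $V$ of dimension $N$.
No ReLU network with $d<N$ task parameters is $\eps$-benign for $\eps<1/(d+1)$.
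With $d=N$ there is an $\eps$-benign ReLU network for every $\eps>0$.
\end{proposition}

\begin{proof}
There is a finite polyhedral complex covering $\R^d$ such that $H(\beta)=h(\cdot,\beta)\in\cH$ is affine on each cell.
Every loss is strictly convex on each cell.
A point is thus a local minimum exactly when it minimizes the loss on all closed cells that contain it.
This condition is closed in $f$, and every local minimum is strict.

Suppose that $d<N$ and that $h$ is $\eps$-benign with $\eps<1/(d+1)$.
We show for $j=0,\dots,d+1$ that some $f\in V$ with $\|f\|\leq j/(d+1)$ has a local minimum in a relatively open face of dimension at least $j$.
This is clear for $j=0$ and impossible for $j=d+1$.

Let $j\leq d$, and let $\beta$ be such a minimum, in the face $\sigma$.
Since $d<N$, there is a unit vector $v\in V$ for which $\langle H,v\rangle$ is constant on $\sigma$.
Choose its sign so that $\langle f-H(\beta),v\rangle\geq0$.
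Then $\ell_{f+tv}(\beta)\geq t^2$ for $t\geq0$.
Let $t^*$ be the largest $t\in[0,1/(d+1)]$ for which $\beta$ is a local minimum of $\ell_{f+tv}$.
We have $t^*\leq\eps$.

The minimum at $t^*$ is strict, so for $t$ slightly above $t^*$ there is a local minimum $\beta'\neq\beta$ arbitrarily close to $\beta$.
On $\sigma$ the loss has only changed by a constant, so $\beta$ is still its only local minimum within $\sigma$.
Hence $\beta'\notin\sigma$, and $\beta'$ lies in a face of higher dimension.
This completes the induction.

For $d=N$, take $H(\beta)=\sum_k\clip(\zeta\beta_k)e_k$, with $e_1,\dots,e_N$ an orthonormal basis of $V$.
The loss separates over the coordinates and has one local minimum, of value at most $\zeta^{-2}$.
It is realized by $h(x,\beta)=\sum_i\max\{-\chi_i(x),\min\{\chi_i(x),H(\beta)(x_i)\}\}$, where the $\chi_i$ are sufficiently tall hat functions with disjoint supports, centered at the inputs $x_i$.
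\end{proof}

\section{Smooth activation functions}\label{sec:smooth}

The networks of Theorem \ref{thm:three} have corners at which many descent directions meet.
A smooth network must instead reveal a descent direction through its first two derivatives, if it is to be strictly benign.
The relevant number is
\begin{align*}
D=d(d+3)/2-1,
\end{align*}
the dimension of the space $\cP$ of harmonic polynomials on $\R^d$ that have degree at most two and vanish at the origin.

\subsection{A circuit in the task parameter space}

Our construction makes the loss superharmonic outside a collection of small balls, which we call wells.
Local minima can then occur only in the wells, where we prescribe the loss almost exactly.

Let $B$ be the open unit ball of $\R^d$, and let $W$ be the concentric closed ball of radius $1/2$.
Fix a smooth radial probability density $\phi$ supported in the interior of $W$, and a smooth radial function $\psi$ with $\Delta\psi=\phi$.
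Call $p\in\cP$ \textit{small} if $|\partial_rp|\leq1/|\partial B|$ on $\partial B$, where $\partial_r$ is the radial derivative.
In that case $\partial_r(\psi+p)$ is a probability density on $\partial B$.
The next lemma is proved in Appendix \ref{app:circuit}.

\begin{lemma}\label{lem:circuit}
Let $d\geq3$ and $\delta>0$.
Consider a finite connected graph with a vector $z_y\in\R^k$ at each vertex $y$, and a small polynomial $p_{yy'}$ for each ordered pair of neighbors.
There exist a ball $\Omega\subset\R^d$ centered at the origin, disjoint balls $b_y+\overline B\subset\Omega$, a number $\tau>0$, a smooth map $Z:\overline\Omega\to\R^k$, and an operator $\cL=\operatorname{div}(A\nabla\,\cdot\,)$ with the following properties.
\begin{enumerate}
\item[(i)] The matrix field $A$ is smooth, symmetric and positive definite on $\overline\Omega$, and is a constant multiple of the identity near $\partial\Omega$.
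\item[(ii)] We have $\partial_rZ=0$ on $\partial\Omega$, and
\begin{align*}
\cL Z=\tau\sum_y\sum_{y'\sim y}(z_{y'}-z_y)\,\phi(\cdot-b_y).
\end{align*}
\item[(iii)] On $W$ we have $|Z(b_y+\cdot)-z_y|\leq\delta$, and the first and second derivatives of
\begin{align*}
\tau^{-1}Z(b_y+\cdot)-\sum_{y'\sim y}(z_{y'}-z_y)(\psi+p_{yy'})
\end{align*}
are bounded by $\delta$.
\end{enumerate}
\end{lemma}

The well of the vertex $y$ is the set $b_y+W$.

\subsection{Strictly benign networks}

\begin{theorem}\label{thm:smooth}
Let $d\geq3$, and let $\cT$ be a task family that leaves a spare direction.
Assume that, in $\cH$, either $\cT$ has $D$-dimensional Hausdorff measure zero or $\dim\spn\cT\leq D$.
For every $\eps>0$ there is a tanh network with two hidden layers and $d$ task parameters that is strictly $\eps$-benign for $\cT$.
It remains so under all sufficiently small changes of its weights.
\end{theorem}

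\begin{proof}
It is enough to obtain the bound $5\eps^2$ in place of $\eps^2$.
If $\spn\cT$ is finite-dimensional, let $E=\spn\cT$.
Otherwise, let $E$ be a finite-dimensional space within $\eps$ of every task.
Identify $E$ with $\R^n$, with orthonormal basis $e_1,\dots,e_n$.
We may assume $n\geq1$, since otherwise $h=0$ works.
Let $X$ be the orthogonal projection of $\cT$ onto $E$, and choose an integer $L$ with $X\subset[-L+1,L-1]^n$.
Fix a Euclidean norm on $\cP$.

\textit{Step 1: Detecting distant tasks.}
We claim that there is $\gamma>0$ such that each $y\in[-L,L]^n$ has a linear map $J_y:\R^n\to\cP$, with all $J_ye_k$ small, satisfying
\begin{align}
|J_y(y-\theta)|\geq\gamma\quad\text{for all }\theta\in X\text{ with }|y-\theta|\geq\eps. \label{eq:detect}
\end{align}
Fix $y_0$, and consider the compact set $X_0=\{y_0-\theta:\theta\in X,\ |y_0-\theta|\geq\eps/2\}$.
We first find a linear map $J$ with no zero on $X_0$.
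If $n\leq D$, any injective map works.
Otherwise $X_0$ has $D$-dimensional measure zero, and we draw the entries of $J$ independently and uniformly from $[-1,1]$.
If $J$ has a zero in a subset of $X_0$ of diameter $t$, then $|Jv|\leq Ct$ for any fixed $v$ in that subset.
Since $|v|\geq\eps/2$, this has probability at most $C't^D$.
Summing over covers of $X_0$ shows that almost every $J$ has no zero on it.

Rescale $J$ so that all $Je_k$ are small.
By compactness of $X_0$, it satisfies Equation \ref{eq:detect}, with some positive constant, for all $y$ near $y_0$.
A finite cover of $[-L,L]^n$ proves the claim.

\textit{Step 2: The circuit.}
Let $\eta<1/n$ be the reciprocal of an integer, and consider the grid graph on $\eta\mathbf{Z}^n\cap[-L,L]^n$.
Call a vertex, and its well, \textit{inner} if the vertex has $2n$ neighbors.
Apply Lemma \ref{lem:circuit} with
\begin{align*}
z_y=(y,\ |y|^2+\eps^2),\qquad
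p_{y,\,y\pm\eta e_k}=
\begin{cases}
\pm J_ye_k&\text{if $y$ is inner},\\
0&\text{otherwise}.
\end{cases}
\end{align*}
Write $Z=(P,c)$ and $q=c-|P|^2$.

For small $\delta$ we have $q>0$.
Indeed, suppose that a linear function $u$ of $Z$ is at most $M$ on all wells.
Testing the equation in (ii) with $\max(u-M,0)$ gives $u\leq M$ on $\overline\Omega$.
So $Z(\overline\Omega)$ lies in the convex hull of the values of $Z$ on the wells.
By (iii), these values lie in the convex set $\{c>|P|^2\}$.

For $\theta\in X$, define
\begin{align*}
F_\theta=|P-\theta|^2+q=c-2\theta^\top P+|\theta|^2.
\end{align*}
This is an affine function of $Z$.
Its value at $z_y$ is $a_y=|y-\theta|^2+\eps^2$, and
\begin{align}
a_{y\pm\eta e_k}-a_y=\pm2\eta(y_k-\theta_k)+\eta^2. \label{eq:differences}
\end{align}
If $y$ is not inner, then $\sum_{y'\sim y}(a_{y'}-a_y)\leq-2\eta+2n\eta^2<0$.
By (ii), we get $\cL F_\theta\leq0$ outside the inner wells.

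\textit{Step 3: The inner wells.}
At an inner vertex, Equation \ref{eq:differences} gives
\begin{align*}
\sum_{y'\sim y}(a_{y'}-a_y)(\psi+p_{yy'})=4\eta J_y(y-\theta)+2n\eta^2\psi.
\end{align*}
By (iii), the first and second derivatives of $F_\theta(b_y+\cdot)/(4\eta\tau)$ on $W$ differ from those of $J_y(y-\theta)$ by at most $C(\eta+\delta/\eta)$.
The constant $C$ does not depend on $y$, $\theta$, $\eta$ or $\delta$.

A non-zero $p\in\cP$ has no second-order critical point.
Its Hessian is constant with trace zero, so either the Hessian has a negative eigenvalue or $p$ is linear.
By compactness and homogeneity there is $c_0>0$ with
\begin{align*}
\max\big\{|\nabla p(\xi)|,\ -\lambda_{\min}(\nabla^2p)\big\}\geq c_0|p|
\quad\text{for all }p\in\cP,\ \xi\in W.
\end{align*}
Choose $\eta$, and then $\delta$, so that $C(\eta+\delta/\eta)<c_0\gamma/2$.
By Equation \ref{eq:detect}, $F_\theta$ has no second-order critical point in an inner well with $|y-\theta|\geq\eps$.
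In the remaining inner wells we have $F_\theta\leq5\eps^2/2$, provided that $\delta$ is small.

\textit{Step 4: Strict inequalities.}
The origin is an inner vertex.
Let $s$ be a smooth solution of the Neumann problem
\begin{align*}
\cL s=C_0\phi(\cdot-b_0)-1\ \text{ in }\Omega,\qquad\partial_rs=1\ \text{ on }\partial\Omega,
\end{align*}
where $C_0$ is chosen to satisfy the solvability condition.
Add a sufficiently small positive multiple of $s$ to $q$, and hence to every $F_\theta$.
Then $q$ stays positive, and by the margins in Step 3, every second-order critical point in an inner well has $F_\theta<3\eps^2$.
We now also have $\partial_rF_\theta>0$ on $\partial\Omega$, and $\cL F_\theta<0$ outside the inner wells.
A second-order critical point has $\cL F_\theta=\operatorname{tr}(A\nabla^2F_\theta)\geq0$, so none lies outside the inner wells.

\textit{Step 5: The network.}
Rescale $\Omega$ to have radius $1/2$, and extend $P$ and $\log q$ smoothly to $\R^d$.
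Add to $q$ a large multiple of a smooth radial function that vanishes on $\Omega$ and has positive radial derivative outside $\overline\Omega$.
Then $\partial_rF_\theta>0$ on $Q\setminus\Omega$ for all $\theta\in X$, where $Q=[-1,1]^d$.

Take $g_0$ from Lemma \ref{lem:realization}(i), with $\cC=Q$, and set
\begin{align*}
h(x,\beta)=g_0\big(\tanh x,\tanh(\zeta\beta)\big).
\end{align*}
The map $b=\tanh(\zeta\beta)$ is a diffeomorphism onto the interior of $Q$, so it preserves second-order critical points.
If $\theta$ is the projection of $f$, then
\begin{align*}
\ell_f=F_\theta(b)+\|f-\theta\|^2+R_f(b)+\zeta^{-2}\sum_{k=1}^d(\operatorname{artanh}b_k)^2.
\end{align*}
The last term has non-negative radial derivative, so there is no critical point outside $\Omega$ when $R_f$ is small.
On $\overline\Omega$, the last two terms can be made arbitrarily small in $C^2$, uniformly in $f$.
Limits of second-order critical points under $C^2$ convergence are second-order critical, and $\cT\times\overline\Omega$ is compact.
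We can therefore ensure that every second-order critical point has $\ell_f<5\eps^2$.

Finally, $h$ and $\nabla_\beta h$ are uniformly bounded when the weights vary in a bounded set.
All critical points then lie in a fixed ball, on which the loss depends continuously on the weights in $C^2$.
The same compactness argument gives stability under small changes of the weights.
\end{proof}

These losses are real analytic, have bounded Hessians, and tend to infinity with $|\beta|$.
For such functions, gradient descent with a small fixed step converges to a critical point \citep{Absil2005}.
For almost every starting point, the Hessian at the limit has no negative eigenvalue \citep{Lee2019}.
Hence, for every task, gradient descent started from a draw of the prior converges almost surely to a loss of at most $\eps^2$.

\subsection{The exact task parameter dimension}

Neither dimension condition in Theorem \ref{thm:smooth} can be relaxed.

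\begin{proposition}\label{prop:jets}
Let $V\subset C(K)$ be spanned by $D+1$ functions that are orthonormal in $\cH$, and let $\cT$ contain zero and the unit sphere of $V$.
Let $\eps<1/2$, and let $h$ be any $C^2$ model with $d$ task parameters.
Then $h$ is not strictly $\eps$-benign.
Moreover, for almost every $a\in\R^d$, the model $h(x,\beta+a)$ is not $\eps$-benign.
\end{proposition}

\begin{proof}
Write $H(\beta)=h(\cdot,\beta)$, and let $\beta_0$ minimize $\ell_0$.
We have $\ell_v=\ell_0-2\langle H,v\rangle+\|v\|^2$.
Send $v\in V$ to the gradient and Hessian of $-2\langle H,v\rangle$ at $\beta_0$.
This is a linear map between spaces of the same dimension, $d(d+3)/2$.
It either has a non-trivial kernel or attains $(0,I)$.
In both cases some unit vector $v$ is sent to $(0,tI)$ with $t\geq0$.
Then $\beta_0$ is second-order critical for both $\ell_0$ and $\ell_v$.
By the triangle inequality, one of these losses is at least $1/4$ at $\beta_0$.

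For the shifted model, put $\xi=\beta+a$.
The critical points of $\ell_0$ solve $\xi+\frac12\nabla\|H(\xi)\|^2=a$.
By Sard's theorem they are all non-degenerate for almost every $a$.
The point $\beta_0$ above is then a strict local minimum of both losses.
\end{proof}

Shifting $\beta$ only changes the first layer bias.
On this family, a smooth network therefore cannot even be $\eps$-benign on an open set of weights.

Say that a family has $k$ \textit{latent properties} if it is the image of $[0,1]^k$ under a Lipschitz map into $C(K)$.

\begin{corollary}\label{cor:exact}
Let $\mu$ have infinite support, and let $k\geq1$.
Strictly $\eps$-benign tanh networks with $d$ task parameters exist for every family with $k$ latent properties and every $\eps>0$ if and only if
\begin{align*}
d\geq3\quad\text{and}\quad k\leq d(d+3)/2-2.
\end{align*}
\end{corollary}

\begin{proof}
If $d\geq3$ and $k<D$, the family has $D$-dimensional measure zero, and Theorem \ref{thm:smooth} applies.
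If $d\leq2$, use Theorem \ref{thm:two} and a Lipschitz curve through its finitely many tasks.
If $k\geq D$, use Proposition \ref{prop:jets}, since a $D$-dimensional sphere together with one radius is a Lipschitz image of $[0,1]^k$.
\end{proof}

Thus three task parameters serve seven latent properties, and four serve twelve.
The Frequency family of \citet{Sandnes2023} has one latent property and an infinite-dimensional span.
Three task parameters make it strictly benign on any bounded range of frequencies.

\section{Summary and discussion}\label{sec:discussion}

Table \ref{tab:summary} collects the results.
The number three comes from the need to connect tasks by routes that do not cross.
Smooth networks face a second constraint, since two derivatives must tell a nearby task from all distant ones.
That constraint depends on the intrinsic dimension of the family, and it first forces a fourth task parameter at eight latent properties.

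\begin{table}[ht]
\centering
\caption{The least number of task parameters that gives an $\eps$-benign network for every $\eps>0$ and every family of the stated type.
The tanh row concerns strictly benign networks.
The second row assumes a spare direction and $\dim\cH\geq4$.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\hline
Activation & Input measure & Task families & Task parameters\\
\hline
ReLU & regular & compact & $3$\\
ReLU & any & finite & $3$\\
ReLU & finite support & ball of dimension $N$ & $N$\\
tanh & infinite support & $k$ latent properties & $\min\{d\geq3:\ d(d+3)\geq2k+4\}$\\
\hline
\end{tabular}
\end{table}

Like the universal approximation theorem that motivated them, our positive results are existence statements.
They do not bound the number of shared weights or of optimization steps, and they do not show that multi-task training finds a benign network.
The networks depend on the input measure.
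Stability under changes of the weights is proved only for the smooth networks.
We also leave open the case where the tasks span a finite-dimensional $\cH$, so that no spare direction is available.

\section{Conclusion}\label{sec:conclusion}

One task parameter is enough to store a finite set of tasks in a learned-context neural network, while three may be needed to recover them by local search.
For ReLU networks under the expected loss with a regular input measure, three are enough for every compact task family.
For smooth networks, three are enough for gradient descent on every family with up to seven latent properties, and Corollary \ref{cor:exact} gives the exact number that strictly benign networks need beyond this.

\appendix

\section{Realizing a landscape by a network}\label{app:realization}

\begin{proof}[Proof of Lemma \ref{lem:realization}]
For a unit vector $e\perp E$, put $G=P+\sqrt q\,e$.
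Then
\begin{align*}
\|G-f\|^2=\|P-f\|^2+q-2\sqrt q\,\langle e,f\rangle.
\end{align*}
If $\cH$ is finite-dimensional, the last term vanishes.
Otherwise, let $e$ run through an orthonormal sequence in $E^\perp$.
Compactness of $\cT$ gives $\sup_f|\langle e,f\rangle|\to0$, so the last term can be made arbitrarily small in $C^2(\cC)$.

Expand $G$ in a basis of $E\oplus\R e$.
Approximate each basis function in $\cH$ by a polynomial in $\tanh x$, which is possible by the Stone--Weierstrass theorem.
Tanh networks with one hidden layer approximate any smooth function, together with its derivatives up to order two, uniformly on compact sets \citep[Theorem 4.1]{Pinkus1999}.
So $G$ can be approximated in $C^2(\cC;\cH)$ by networks of the form in (i).
This proves (i), since $\cT$ is bounded.

Using polynomials in $x$ instead, we obtain the same bounds, with $\delta/2$ in place of $\delta$, for a network
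\begin{align*}
g(x,z)=\sum_ia_i\tanh(t_i),\qquad t_i=v_i^\top x+w_i^\top z+c_i.
\end{align*}
After a small perturbation, all $v_i$ are non-zero.
Fix a bounded interval whose interior contains all values of the $t_i$ on $K\times\cC$.
Let $\sigma$ be the piecewise linear interpolant of $\tanh$ on this interval, with mesh $\eta\leq1$.
Replacing $\tanh$ by $\sigma$ gives a ReLU network $g_\eta$.
Put $r=\sigma'-\tanh'$ on the interval and $r=0$ outside it.
Then $|r|=O(\eta)$, and the total variation of $r$ is bounded independently of $\eta$.
Both $g_\eta-g$ and its Lipschitz constant are $O(\eta)$, which proves the first part of (ii).

Now let $\mu$ be regular, with density $\rho$.
For each $z$, the kinks occupy a null set of inputs, so we may differentiate under the integral.
The gradient of $\|g_\eta(\cdot,z)-f\|^2-\|g(\cdot,z)-f\|^2$ is
\begin{align*}
2\sum_ia_iw_i\left(\int_K(g_\eta-g)\tanh'(t_i)\,\rho\,dx+\int_K\Phi\,r(t_i)\,dx\right),
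\qquad\Phi=(g_\eta-f)\rho.
\end{align*}
The first integral is $O(\eta)$-Lipschitz in $z$.
In the second, the dependence of $\Phi$ on $z$ also contributes $O(\eta)$ to the Lipschitz constant.
It remains to bound
\begin{align*}
I(\Phi)=\int_K\Phi(x)\big(r(t_i+s)-r(t_i)\big)\,dx,\qquad s=w_i^\top(z'-z).
\end{align*}
The bound on the variation of $r$ gives $|I(\Phi)|\leq C\|\Phi\|_\infty|s|$ for any bounded $\Phi$.
If $\Phi$ and its Lipschitz constant are bounded by $\Lambda$, we can instead translate $x$ by $sv_i/|v_i|^2$ in the first term.
Since $K$ is a box, this changes $\Phi\mathbf{1}_K$ by at most $C\Lambda|s|$ in $L^1$, and so $|I(\Phi)|\leq C\eta\Lambda|s|$.

The functions $\Phi$ that occur are bounded and equicontinuous, uniformly in $f$, $z$ and $\eta$.
For every $\gamma>0$, they are therefore uniformly within $\gamma$ of Lipschitz functions with a common bound $\Lambda$.
The two estimates give $|I(\Phi)|\leq C(\gamma+\eta\Lambda)|s|$.
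Choosing $\gamma$ and then $\eta$ small completes the proof.
\end{proof}

\section{Construction of the circuit}\label{app:circuit}

\begin{proof}[Proof of Lemma \ref{lem:circuit}]
We represent the vertices by conducting balls and the edges by bundles of weakly conducting wires.

\textit{The balls.}
For a probability measure $\nu$ on $\partial B$ with bounded density, let $N_\nu\in H^1(B)$ be a weak solution of $\Delta N_\nu=\phi$ with $\partial_rN_\nu=\nu$.
It is unique up to a constant, and satisfies
\begin{align}
\int_B\nabla N_\nu\cdot\nabla\varphi=\int_{\partial B}\varphi\,d\nu-\int_B\phi\,\varphi
\quad\text{for all }\varphi\in H^1(B). \label{eq:neumann}
\end{align}
The Neumann function of the ball is smooth on $W\times\partial B$.
Weak convergence of $\nu$ therefore gives uniform convergence on $W$ of the first and second derivatives of $N_\nu$.
For the measure $\nu_{yy'}$ with density $\partial_r(\psi+p_{yy'})$, the solution is $\psi+p_{yy'}$.
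Place disjoint closed unit balls at points $b_y$, and translate these measures and functions to the corresponding balls.

\textit{The wires.}
For each edge $\{y,y'\}$, approximate $\nu_{yy'}$ and $\nu_{y'y}$ weakly by uniform measures on $l$ points each, with all chosen points distinct.
Pair the points, and join each pair by a smooth arc that meets the two spheres radially and otherwise avoids the closed balls.
Since $d\geq3$, all arcs can be taken embedded and disjoint.

Thicken the arcs to disjoint tubes $T_e=\Psi_e(O\times[0,1])$.
Here $O$ is a closed $(d-1)$-dimensional disc of volume one, and $\Psi_e$ is a smooth embedding.
Each tube meets the closed balls exactly in its two end faces, which lie on the spheres.
Push the uniform measure on $O$ forward to each end face.
Let $\tilde\nu_{yy'}$ be the average of these measures over the $l$ faces at $y$ that belong to the edge $\{y,y'\}$.

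For large $l$ and thin tubes, $\tilde\nu_{yy'}$ is arbitrarily close to $\nu_{yy'}$ in the weak sense.
Fix the tubes so that, in each well, the first and second derivatives of
\begin{align*}
u^1=\sum_{y'\sim y}(z_{y'}-z_y)N_{\tilde\nu_{yy'}}
\end{align*}
are within $\delta/2$ of those of the sum in (iii).
Let $\Omega$ be an open ball centered at the origin that contains all balls and tubes.

\textit{The conductivity.}
Define a symmetric positive definite field $A_e$ on $T_e$ by the change of variables
\begin{align*}
\int_{T_e}A_e\nabla u\cdot\nabla\varphi=\frac1l\int_{O\times[0,1]}\nabla(u\circ\Psi_e)\cdot\nabla(\varphi\circ\Psi_e).
\end{align*}
For $\tau\in(0,1)$, let $A_\tau$ equal $I$ on the balls, $\tau A_e$ on the tubes, and $\tau^3I$ on the remaining set $\Omega'$.
Put $a(u,\varphi)=\int_\Omega A_\tau\nabla u\cdot\nabla\varphi$.

The coordinates of $Z$ can be estimated separately, so we treat $z_y$ as a scalar.
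The source in (ii) has integral zero.
Hence there is $u\in H^1(\Omega)$, unique up to a constant, with
\begin{align}
a(u,\varphi)=-\tau\sum_y\sum_{y'\sim y}(z_{y'}-z_y)\int\phi(\cdot-b_y)\,\varphi
\quad\text{for all }\varphi\in H^1(\Omega). \label{eq:weak}
\end{align}

\textit{The estimate.}
Let $u^0$ be a Lipschitz function on $\Omega$ that equals $z_y$ on the ball of $y$, and is affine in the coordinate $t\in[0,1]$ on each tube.
Extend $u^1$ from the balls to a function in $H^1(\Omega)$.
Neither function depends on $\tau$.

By Equation \ref{eq:neumann}, the balls contribute to $a(u^0+\tau u^1,\varphi)$ the right side of Equation \ref{eq:weak}, together with a term
\begin{align*}
\tau(z_{y'}-z_y)\left(\int\varphi\,d\tilde\nu_{yy'}-\int\varphi\,d\tilde\nu_{y'y}\right)
\end{align*}
for each edge.
Integrating in $t$ shows that $u^0$ contributes exactly the negative of this term on the tubes of that edge.
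The error $w=u-u^0-\tau u^1$ thus satisfies
\begin{align*}
a(w,\varphi)=-\tau^2\sum_e\int_{T_e}A_e\nabla u^1\cdot\nabla\varphi-\tau^3\int_{\Omega'}\nabla(u^0+\tau u^1)\cdot\nabla\varphi.
\end{align*}
By the Cauchy--Schwarz inequality, the right side is at most $C\tau^{3/2}a(\varphi,\varphi)^{1/2}$ in absolute value.
Taking $\varphi=w$ gives $a(w,w)\leq C^2\tau^3$.
The $L^2$ norm of $\nabla w$ is therefore $O(\tau^{3/2})$ on the balls and $O(\tau)$ on the tubes.

The function $w$ is harmonic in each ball, so its first and second derivatives are $O(\tau^{3/2})$ in the wells.
The graph is connected, so the Poincar\'e and trace inequalities on the balls and tubes show that the means of $w$ over the balls differ by $O(\tau)$.
After adjusting the constant in $u$, we have $w=O(\tau)$ in all wells.
Hence $u$ satisfies (iii), with strict inequalities, when $\tau$ is small.

\textit{Smoothing.}
Fix such a $\tau$, extend $A_\tau$ by $\tau^3I$ outside $\Omega$, and mollify it.
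The resulting fields $A^{(j)}$ have common ellipticity bounds and converge to $A_\tau$ almost everywhere.
For large $j$ they equal $I$ on each set $b_y+\frac34B$, and $\tau^3I$ near $\partial\Omega$.
Let $u_j$ solve Equation \ref{eq:weak} for $A^{(j)}$, with the same mean as $u$.
By elliptic regularity, $u_j$ is smooth on $\overline\Omega$ and satisfies (ii).
Subtracting the two equations gives
\begin{align*}
\|\nabla(u_j-u)\|_{L^2}\leq C\|(A^{(j)}-A_\tau)\nabla u\|_{L^2}\to0.
\end{align*}
Since $u_j-u$ is harmonic on each $b_y+\frac34B$, it tends to zero in $C^2$ on the wells.
For large $j$, the field $A^{(j)}$ and the corresponding solutions have all the stated properties.
\end{proof}

\end{document}
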